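# Two-Sided BMuon: The Hardness of Budgeting Hidden and Embedding Channels Together

Claude

*Autonomous unpublished manuscript*

## Abstract

Budget Muon (BMuon) makes the hidden channels of a network compete for a budget $K$ and scales its spectral update by the $\alpha$-th power of their allocations. Its allocation problem is concave for $\alpha\le\frac12$, while larger exponents favor sparser updates. We ask how far the exponent can be raised when the budget also covers the embedding channels, so that each momentum matrix is reweighted on both sides. With hidden channels alone, every exponent admits a constant-factor approximation. With both kinds of channel, the problem remains concave for $\alpha\le\frac12$, but for every $\alpha\in(\frac12,1]$ it is NP-hard to approximate within any constant. A second transition occurs at $\alpha=\frac34$. For $\frac12<\alpha<\frac34$, the randomized Exponential Time Hypothesis (ETH) rules out an almost-polynomial approximation factor at every fixed budget. For $\frac34\le\alpha\le1$, a greedy algorithm achieves a factor $O(1+\sqrt K)$, and randomized Gap-ETH rules out $o(\sqrt K)$. All lower bounds concern polynomial-time algorithms and worst-case momenta, and hold for a single block.

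## 1 Introduction

The size of a Transformer MLP depends on two widths, the hidden width and the embedding width. Structured pruning methods often reduce both (Yang et al., 2023; Xia et al., 2024). An optimizer that prepares a model for pruning should therefore be able to allocate capacity along both dimensions.

Assalouh et al. (2026) introduced BMuon for the hidden dimension. At each step, its oracle distributes a budget $K$ among the hidden channels so as to maximize the nuclear norm of the reweighted momenta. An exponent $\alpha$ moves the geometry from that of Muon at $\alpha=0$ to a channel-sparse geometry at $\alpha=1$. They prove that the objective is concave for all momenta exactly when $\alpha\le\frac12$, and they train with $\alpha=\frac12$. They leave open both approximation guarantees for the oracle and budgets on other components of a Transformer.

Loss of concavity need not prevent approximation. Indeed, the original oracle has a constant-factor approximation at every exponent. This leads to our question: can the sparser geometries $\alpha>\frac12$ still be approximated once embedding channels join the budget? We show that no constant factor is possible unless P = NP, and that the difficulty is not monotone in $\alpha$. With $N$ channels in total, the results are as follows.

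| Exponent | Polynomial-time factor | Factor ruled out | Assumption |
|---|---|---|---|
| $0<\alpha\le\frac12$ | $1+\varepsilon$ | | |
| $\frac12<\alpha\le1$ | | every constant | P ≠ NP |
| $\frac12<\alpha<\frac34$ | | $N^{1/(\log\log N)^C}$, at each fixed $K$ | randomized ETH |
| $\frac34\le\alpha\le1$ | $O(1+\sqrt K)$ | $o(\sqrt K)$ | randomized Gap-ETH |

Spectral oracles with fixed left and right factors are solved by one polar decomposition (see, e.g., Che, 2026). Here the difficulty lies in choosing the factors. Selection on one side has been studied through submodularity (Sagnol, 2013) and through hardness results for column subset selection (Ipsen and Saibaba, 2025). Hypercontractive norms are an earlier example of matrix norms whose approximation is hard under ETH (Barak et al., 2012).

The closest lower bounds concern Densest $k$-Subgraph. Manurangsi (2017) proved almost-polynomial hardness under ETH. In terms of $k$, Chalermsook et al. (2017) ruled out factors $k^{o(1)}$ under Gap-ETH. Manurangsi, Rubinstein and Schramm (2021) ruled out $o(k)$ under an average-case hypothesis on planted cliques. Our tight bound needs a gap linear in $k$ from a worst-case hypothesis. We obtain it from Manurangsi's graph and biclique estimate, the subsampling idea of Chalermsook et al., and an additional argument that excludes all small subgraphs of large average degree. Our other two lower bounds encode two-prover games by local Hadamard bases.

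**Contributions.**

- We extend the BMuon oracle to embedding channels and show that concavity survives for $\alpha\le\frac12$ (Section 2).
- We prove that the two-sided oracle is NP-hard to approximate within any constant for every $\alpha>\frac12$. Under randomized ETH, no factor depending only on $K$ is achievable for $\frac12<\alpha<\frac34$ (Section 3).
- For $\alpha\ge\frac34$, we give an $O(1+\sqrt K)$-approximation for any number of blocks, and a matching lower bound under randomized Gap-ETH (Sections 3 and 4).

## 2 Two-Sided BMuon: Oracle and Geometry

### 2.1 Setup and BMuon Preliminaries

**Hidden-channel budget.** Consider $L$ MLP blocks with embedding width $d$ and hidden widths $m_\ell$. Their momenta are $M_1^\ell\in\mathbb R^{m_\ell\times d}$ and $M_2^\ell\in\mathbb R^{d\times m_\ell}$. Write $D_x=\operatorname{diag}(x)$ and $\|\cdot\|_*$ for the nuclear norm. BMuon maximizes

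$$
\Phi_M(\mu)=\sum_{\ell=1}^L\Big[\|D_{\mu^\ell}^\alpha M_1^\ell\|_*+\|M_2^\ell D_{\mu^\ell}^\alpha\|_*\Big]
$$

over allocations $\mu^\ell\in[0,1]^{m_\ell}$ of total mass $K$. Throughout, $\alpha\in(0,1]$ is a fixed rational number and all inputs are rational.

**Proposition 1 (Hidden channels alone).** *For every $\alpha\in(0,1]$ and $\varepsilon>0$, a polynomial-time algorithm finds an allocation of value at least $(1-1/e-\varepsilon)\max\Phi_M$.*

This follows from known results on submodular functions; see Appendix A.1.

### 2.2 The Two-Sided Oracle

**Embedding-channel budget.** Removing embedding channel $j$ deletes column $j$ of every up-projection and row $j$ of every down-projection. We give this channel one allocation $\nu_j$, shared by all blocks. Let $N=d+\sum_\ell m_\ell$, and for $0<K\le N$ let

$$
\mathcal K_K=\{(\mu,\nu)\in[0,1]^N:\ \|\mu\|_1+\|\nu\|_1\le K\}.
$$

The admissible directions are $\Delta_1^\ell=D_{\mu^\ell}^\alpha P_1^\ell D_\nu^\alpha$ and $\Delta_2^\ell=D_\nu^\alpha P_2^\ell D_{\mu^\ell}^\alpha$, where $\|P_i^\ell\|_{\rm op}\le1$. By duality of the operator and nuclear norms, the largest alignment $\langle M,\Delta\rangle$ is

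$$
\mathrm{OPT}=\max_{(\mu,\nu)\in\mathcal K_K}\Psi_M(\mu,\nu),\qquad
\Psi_M(\mu,\nu)=\sum_{\ell=1}^L\Big[\|D_{\mu^\ell}^\alpha M_1^\ell D_\nu^\alpha\|_*+\|D_\nu^\alpha M_2^\ell D_{\mu^\ell}^\alpha\|_*\Big].
\tag{1}
$$

The objective is nondecreasing, so requiring total mass exactly $K$ gives the same optimum. It is also homogeneous of degree $2\alpha$.

A *$\rho$-approximation* returns a feasible allocation of value at least $\mathrm{OPT}/\rho$. Our lower bounds hold even for estimating $\mathrm{OPT}$. They therefore also apply to algorithms that return a direction in the convex hull of the admissible set without naming an allocation.

**Proposition 2 (Joint concavity).** *For $0<\alpha\le\frac12$, the function $\Psi_M$ is jointly concave. For every $\varepsilon>0$, problem (1) then has a polynomial-time $(1+\varepsilon)$-approximation.*

The proof is in Appendix A.2.

### 2.3 From Factorization to Entrywise Geometry

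Call an instance *single-matrix* if $L=1$ and $M_2^1=0$. We then write $M=M_1^1$, and $\|M\|_{\max}$ for its largest absolute entry.

**A factorization geometry.** For a single matrix with $\alpha=\frac12$ and $K\le2$, we have $\mathrm{OPT}=\frac K2\gamma_2(M)$. This is the trace-norm formula for the factorization norm $\gamma_2$ (Lee, Shraibman and Špalek, 2008).

**An entrywise geometry.** Large exponents are governed by an inequality in the family of Littlewood's (1930) $4/3$ inequality, proved in Appendix A.3.

**Lemma 3 (Weighted $4/3$ inequality).** *For nonnegative vectors $p,q$ and $\frac12\le\gamma\le1$,*

$$
\|D_p^\gamma MD_q^{3/2-\gamma}\|_*\le\|p\|_1^{\gamma-1/2}\,\|q\|_1^{1-\gamma}\Big(\sum_{i,j}p_iq_jM_{ij}^2\Big)^{1/2}.
\tag{2}
$$

*In particular, for nonnegative $a,b$,*

$$
\|D_aMD_b\|_*\le\|a\|_{4/3}\|b\|_{4/3}\|M\|_{\max}.
\tag{3}
$$

For a single matrix with $\alpha\ge\frac34$ and $K\le2$, inequality (3) gives $\mathrm{OPT}=(K/2)^{2\alpha}\|M\|_{\max}$. The optimum is attained on one row and one column, so the geometry is a multiple of the entrywise $\ell_1$ norm.

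## 3 Approximability Beyond the Curvature Transition

Our first result requires no assumption beyond P ≠ NP.

**Theorem 4 (No constant factor).** *For every $\alpha\in(\frac12,1]$ and $\rho>1$ there is $\kappa>0$ such that approximating $\mathrm{OPT}$ within a factor $\rho$ is NP-hard, even on single-matrix instances with $K\ge\kappa N$.*

The next two theorems give quantitative bounds. Their hypotheses are recalled in Appendix B, and their lower bounds also apply to randomized algorithms.

**Theorem 5 (Intermediate exponents).** *Assume randomized ETH. There is a constant $C$ such that, for every $\alpha\in(\frac12,\frac34)$ and every fixed $K>0$, no polynomial-time algorithm approximates $\mathrm{OPT}$ within $N^{1/(\log\log N)^C}$ on single-matrix instances.*

**Theorem 6 (Large exponents).** *Let $\alpha\in[\frac34,1]$.*

1. *For any number of blocks, problem (1) has a polynomial-time $O(1+\sqrt K)$-approximation. The implied constant is absolute.*
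2. *Under randomized Gap-ETH, no polynomial-time algorithm approximates $\mathrm{OPT}$ within a factor $\rho(K)=o(\sqrt K)$, even on single-matrix instances. Under randomized ETH, the same holds for $\rho(K)=O(\sqrt K/\log^CK)$, for some constant $C$.*

Theorems 4 and 5 are proved in Appendix B, and Theorem 6 in Appendix C.

**Interpretation.** Spread the budget evenly over the rows and columns of a $t\times t$ submatrix, with $t\ge K/2$. An identity matrix has value $(K/2)^{2\alpha}t^{1-2\alpha}$. A Hadamard matrix has value $(K/2)^{2\alpha}t^{3/2-2\alpha}$, the largest possible with entries in $[-1,1]$.

Between the two thresholds, spreading helps on some patterns and hurts on others. The oracle must then search for a submatrix whose size is not controlled by $K$. From $\alpha=\frac34$ onward, even a Hadamard pattern gains nothing from spreading, and the budget controls the difficulty. The factor $\sqrt K$ is the order of the ratio between the two patterns at $t=K/2$.

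**Scope.** The uniform allocation is always an $(N/K)^{2\alpha}$-approximation. Large hardness factors therefore require a small budget fraction, and $\kappa$ must depend on $\rho$ in Theorem 4. Our results do not affect the experiments of Assalouh et al., which use hidden channels alone and $\alpha=\frac12$.

## 4 A Greedy Oracle for Large Exponents

The algorithm of Theorem 6 opens $K$ embedding channels and matches hidden channels to them within each block. It uses only the absolute values of the momenta.

We describe one pass for an integer $K\ge1$ and one matrix $M^\ell\in\mathbb R^{m_\ell\times d}$ per block. Stack these matrices into $M$, and write $i\in\ell$ when row $i$ belongs to block $\ell$. Define

$$
\varphi(x)=\max_{0\le t\le1}(t^\alpha x-t),\qquad x\ge0.
$$

This is the net gain from an entry of size $x$ when allocation has unit price. It satisfies $\max\{0,x-1\}\le\varphi(x)\le x$.

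**Algorithm 1 (One greedy pass).**

1. Set $y_i=0$ for all rows, and $J=\varnothing$.
2. While $|J|<\min\{K,d\}$:
   - For each $j\notin J$ and each $\ell$, compute $z_j^\ell=\max_{i\in\ell}(\varphi(|M_{ij}|)-y_i)_+$.
   - Add to $J$ a column $j$ maximizing $\sum_\ell z_j^\ell$, and freeze its values $z_j^\ell$.
   - In each block with $z_j^\ell>0$, take a maximizing row $i$. Assign it to $j$, replacing any earlier assignment, and set $y_i=\varphi(|M_{ij}|)$.
3. Report *success* if $\sum_i y_i>K$, and *failure* otherwise.

Success yields a feasible allocation of value at least $K/9$. Failure certifies that the optimum is at most $17K^{3/2}$. Running the pass on $O(\log N)$ rescalings of $M$ therefore gives the approximation. Appendix C.1 proves these statements.

## 5 Conclusion

BMuon's concave range extends to a joint budget on hidden and embedding channels. Its constant-factor approximability at larger exponents does not, unless P = NP. Under the stated exponential-time hypotheses, no guarantee in terms of the budget exists for $\frac12<\alpha<\frac34$, and the best guarantee for $\alpha\ge\frac34$ has order $\sqrt K$.

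We have not determined the optimal dependence on $N$ in the intermediate range. We also do not know whether constant-factor approximation there is NP-hard at a fixed budget. Finally, momenta encountered in training may have structure that makes larger exponents usable, and identifying it would complement these worst-case results.

## Appendix A. Oracle and Geometry

This appendix proves the statements of Section 2.

**Notation and setup.** We use four standard facts about the nuclear norm.

- **(N1)** $\|D_aXD_b\|_*$ is nondecreasing in $a,b\ge0$.
- **(N2)** $\|X\|_*$ is at most the sum of the Euclidean norms of its rows, and likewise of its columns.
- **(N3)** $\|UV^\top\|_*\le\|U\|_F\|V\|_F$. In particular, $\|X\|_*\le\sqrt t\,\|X\|_F$ if $X$ has $t$ rows.
- **(N4)** $\|X\|_*$ is at least the sum of the absolute values of any entries in distinct rows and distinct columns.

In the algorithms, powers and nuclear norms are evaluated to polynomially many bits. The errors are absorbed into $\varepsilon$ or the implied constant.

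### A.1 Hidden Channels Alone

*Proof of Proposition 1.* For $K\le1$ the bounds $\mu_i\le1$ are redundant, so by homogeneity we may assume $K\ge1$. Let $q=\lceil N/\varepsilon\rceil$. Consider items $(i,t)$ of cost $t$, where $i$ is a hidden channel and $t\in\{1/q,2/q,\dots,1\}$. For a set $S$ of items, let $\mu(S)_i$ be the largest $t$ with $(i,t)\in S$, or zero if there is none.

Each term of $\Phi_M$ has the form $\operatorname{tr}(X^\top D_\mu^{2\alpha}X)^{1/2}$. For positive semidefinite $A_i$, the function $I\mapsto\operatorname{tr}(\sum_{i\in I}A_i)^{1/2}$ is submodular (Sagnol, 2013). Apply this to three matrices: $X^\top D_{\mu\wedge\mu'}^{2\alpha}X$ and its increments up to $\mu$ and up to $\mu'$. This gives

$$
\Phi_M(\mu\vee\mu')+\Phi_M(\mu\wedge\mu')\le\Phi_M(\mu)+\Phi_M(\mu').
$$

We have $\mu(S\cup T)=\mu(S)\vee\mu(T)$ and $\mu(S\cap T)\le\mu(S)\wedge\mu(T)$. Hence $S\mapsto\Phi_M(\mu(S))$ is monotone and submodular. Such a function can be maximized within $1-1/e$ under a knapsack constraint in polynomial time (Sviridenko, 2004).

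A set of cost at most $K$ gives an allocation of mass at most $K$. Conversely, multiply an optimal allocation by $1-\varepsilon$ and round it up to the grid. Its mass is at most $(1-\varepsilon)K+\varepsilon\le K$, and it retains at least a fraction $1-\varepsilon$ of the optimum. ∎

### A.2 Allocation Curvature

*Proof of Proposition 2.* The identity $\|X\|_*=\min_{X=UV^\top}\frac12(\|U\|_F^2+\|V\|_F^2)$ gives, for positive $x,y$,

$$
\|D_x^{1/2}MD_y^{1/2}\|_*=\min_{M=UV^\top}\frac12\Big(\sum_ix_i\|U_{i:}\|_2^2+\sum_jy_j\|V_{j:}\|_2^2\Big).
$$

This is a minimum of nondecreasing linear functions. It is therefore concave and nondecreasing, and by continuity it remains so on the closed orthant. Composing with the concave maps $x=\mu^{2\alpha}$ and $y=\nu^{2\alpha}$ proves concavity. The ellipsoid method then applies on the polytope $\mathcal K_K$. ∎

### A.3 The Weighted Inequality

*Proof of Lemma 3.* Let $\|P\|_{\rm op}\le1$. By Cauchy–Schwarz,

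$$
\sum_{i,j}p_i^\gamma q_j^{3/2-\gamma}M_{ij}P_{ij}
\le\Big(\sum_{i,j}p_iq_jM_{ij}^2\Big)^{1/2}\Big(\sum_{i,j}p_i^{2\gamma-1}q_j^{2-2\gamma}P_{ij}^2\Big)^{1/2}.
$$

By Hölder's inequality, the last sum is at most $(\sum p_iP_{ij}^2)^{2\gamma-1}(\sum q_jP_{ij}^2)^{2-2\gamma}$. Every row and column of $P$ has norm at most one, so this is at most $\|p\|_1^{2\gamma-1}\|q\|_1^{2-2\gamma}$. Maximizing over $P$ proves (2). For (3), take $\gamma=\frac34$, $p=a^{4/3}$ and $q=b^{4/3}$. ∎

## Appendix B. Hardness from Agreement Games

Appendix B.1 turns a game into a momentum matrix. Appendix B.2 applies this to games on expanders and proves Theorem 4. Appendix B.3 applies it to games on complete bipartite graphs and proves Theorem 5.

**Complexity hypotheses.** In *Gap-3SAT* with constants $\delta,\omega$, the input is a 3-CNF formula on $n$ variables, each occurring in at most $\omega$ clauses. A YES instance is satisfiable. In a NO instance, every assignment falsifies at least $\delta n$ clauses.

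- *Randomized ETH* says that 3SAT has no bounded-error algorithm running in time $2^{o(n)}$. By sparsification (Impagliazzo, Paturi and Zane, 2001) and PCPs of nearly linear size (Dinur, 2007), it gives constants $\delta,\omega,c_0>0$ for which Gap-3SAT has no such algorithm running in time $2^{O(n/\log^{c_0}n)}$.
- *Randomized Gap-ETH* (Dinur, 2016; Manurangsi and Raghavendra, 2017), in its bounded-occurrence form, says that for some $\delta,\omega,c_1>0$, Gap-3SAT has no bounded-error algorithm running in time $O(2^{c_1n})$.

A partial assignment is *valid* if it falsifies no clause. Implied constants in the reductions may depend on $\alpha,\delta,\omega$.

### B.1 From Games to Momenta

An *agreement game* is played on a simple $r$-regular bipartite graph with $k$ vertices on each side, where $r$ is a power of two. Each vertex $v$ has a nonempty label set $\Sigma_v$. Each edge $e=vw$ has maps $\pi_{e,v}$ and $\pi_{e,w}$ from $\Sigma_v$ and $\Sigma_w$ to a common set. A labeling satisfies $e$ if the two images coincide.

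The *value* of the game is the largest fraction of edges satisfied by a labeling. Let $Q=kr$ be the number of edges. Let $\lambda$ be the second singular value of the biadjacency matrix, divided by $r$.

Fix an $r\times r$ Hadamard matrix $H$, and at each vertex identify the incident edges with its columns. For a vertex $v$, a label $\sigma\in\Sigma_v$ and $i\in[r]$, define the unit vector

$$
\xi_{v,\sigma,i}=\frac1{\sqrt r}\sum_{e\ni v}H_{i,e}\,\mathbf e_{(e,\pi_{e,v}(\sigma))}.
$$

Let the rows of $U$ be the vectors of the left vertices, and the rows of $V$ those of the right vertices. Put $M=UV^\top$.

**Lemma 7 (Game matrix).**

1. *The entries of $M$ lie in $\{0,\pm1/r\}$, and $\|D_aMD_b\|_*\le\|a\|_2\|b\|_2$ for all $a,b$.*
2. *If the game has value one, then $M$ has a $Q\times Q$ orthogonal submatrix.*
3. *If the value is at most $\eta\in(0,1)$, $t\ge1$, and $|I|,|J|\le tQ$, then*
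$$
\|M_{I,J}\|_*\le Q\big(3t^{3/2}\eta^{1/6}+2\lambda t\big).
$$

*Proof.* Since the graph is simple, the entry indexed by $(v,\sigma,i)$ and $(w,\tau,j)$ is $\pm1/r$ when $vw$ is an edge satisfied by $(\sigma,\tau)$, and zero otherwise. The norm bound in part 1 follows from (N3).

Under a satisfying labeling, each edge $e$ has one common image $o_e$. On either side, the $Q$ vectors carrying the chosen labels form an orthonormal basis of $\operatorname{span}\{\mathbf e_{(e,o_e)}\}$. This proves part 2.

For part 3, let $rc_v$ be the number of rows of $I$ at the left vertex $v$, and $rc'_w$ the number of columns of $J$ at the right vertex $w$. Writing $\mathbb E$ for an average over one side, we have $\mathbb Ec,\mathbb Ec'\le t$.

Group the coordinates of the vectors by edge. The part of $U_I$ belonging to $e=vw$ has squared Frobenius norm $c_v$, and that of $V_J$ has squared Frobenius norm $c'_w$. By (N3) and the definition of $\lambda$,

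$$
\|M_{I,J}\|_*\le\sum_{vw\text{ an edge}}\sqrt{c_vc'_w}
\le Q\Big(\mathbb E\sqrt c\;\mathbb E\sqrt{c'}+\lambda\sqrt{\mathbb Ec\;\mathbb Ec'}\Big).
\tag{4}
$$

Put $h=\eta^{-1/3}$, and call a vertex *heavy* if its count $c_v$ or $c'_w$ exceeds $h$. Apply (4) to the rows of $I$ at heavy vertices and all of $J$. Since $\mathbb E[\sqrt c\,\mathbf 1_{c>h}]\le t/\sqrt h$, this submatrix has nuclear norm at most $Q(t^{3/2}/\sqrt h+\lambda t)$. The same bound holds for the remaining rows and the columns at heavy vertices.

Suppose that the rest of $M_{I,J}$ has $Z$ nonzero entries. Independently at each non-heavy vertex, select at most one of its rows in $I$ or columns in $J$, each with probability $1/(hr)$, and use the label it carries. Label all other vertices arbitrarily. The expected number of satisfied edges is at least $Z/(hr)^2$, so $Z\le h^2r^2\eta Q$.

This last submatrix therefore has squared Frobenius norm at most $h^2\eta Q$. By (N3), its nuclear norm is at most $Q\sqrt t\,h\sqrt\eta$. Adding the three bounds proves part 3. ∎

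### B.2 Hardness of Every Constant Factor

**Lemma 8 (Games on expanders).** *For all $\eta,\lambda_0>0$, it is NP-hard to distinguish agreement games of value one from those of value at most $\eta$. This holds with $\lambda\le\lambda_0$ and with degrees and label sets of bounded size.*

*Proof.* We add an expander with trivial constraints, as in Dinur (2007), and then apply parallel repetition.

Consider formulas in which every clause has three distinct variables and every variable occurs five times. For some $\delta_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies a fraction $\delta_0$ of the clauses (Feige, 1998).

Take three vertices for each clause and five for each variable, and join all copies of incident pairs. Label a clause by one of its satisfying assignments and a variable by a bit, and require agreement on that variable. The graph is simple and $15$-regular. Choosing a random copy of each clause and variable shows that the value in the NO case is at most $1-\delta_0/3$. By taking disjoint copies, we may assume that the side size $k$ is even and large.

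Choose a power of two $r_0\ge32$ with $(16+2\sqrt{r_0})/r_0\le\lambda_0$. Alon (2021) constructs in polynomial time, for all large even $k$, an $(r_0-15)$-regular graph on $k$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt{r_0}+1$. Take its bipartite double cover.

We can permute the right vertices of this cover so that it shares no edge with the game. Indeed, each right vertex of either graph shares a neighbor with at most $15r_0$ right vertices of the other. For $k\ge30r_0$, the remaining pairs contain a perfect matching by Hall's theorem.

Add the new edges with constraints that always hold. The resulting game is simple and $r_0$-regular, with $\lambda\le\lambda_0$. Its value is one in the YES case and at most $1-5\delta_0/r_0$ in the NO case.

By Raz (1998), the value under parallel repetition decreases exponentially, at a rate depending only on this gap and the label-set sizes. A constant number of repetitions brings it below $\eta$. Repetition takes tensor powers of the graph and products of the maps $\pi_{e,v}$. It therefore preserves simplicity, the form of the constraints and $\lambda$, and the degree remains a power of two. ∎

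*Proof of Theorem 4.* Use the matrix of Lemma 7 with $K=2Q$. The label sets are bounded, so $K/N$ is bounded below. In the YES case, allocating one to each row and column of the orthogonal submatrix gives $\mathrm{OPT}\ge Q$.

In the NO case, fix a feasible allocation and a number $g\ge1$. Write $a=\mu^\alpha$ and $b=\nu^\alpha$, so that $\|a\|_2^2,\|b\|_2^2\le2Q$. The coordinates with $\mu_i<1/g$ contribute at most $2Qg^{1-2\alpha}$ to $\|a\|_2^2$. By Lemma 7(1), these rows contribute at most $2Qg^{1/2-\alpha}$ to the objective. The same holds for columns with $\nu_j<1/g$.

At most $2gQ$ rows and $2gQ$ columns remain. By (N1) and Lemma 7(3),

$$
\mathrm{OPT}/Q\le4g^{1/2-\alpha}+3(2g)^{3/2}\eta^{1/6}+4\lambda_0g.
$$

Choose $g$ large, and then $\eta$ and $\lambda_0$ small, so that this is less than $1/\rho$. ∎

### B.3 Hardness at a Fixed Budget

At a fixed budget, an allocation may concentrate on far fewer than $Q$ channels. To control this, we use a complete bipartite graph, for which $r=k$, $\lambda=0$ and $\|M\|_{\max}\le Q^{-1/2}$. The next lemma is a form of birthday repetition (Aaronson, Impagliazzo and Moshkovitz, 2014), with large random sets as in Chalermsook et al. (2017) and Dinur and Manurangsi (2018).

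**Lemma 9 (Games on complete graphs).** *Let $\theta=\log^{-c_0}n$. A randomized reduction running in time $2^{O(\theta n)}$ maps Gap-3SAT to agreement games on $K_{k,k}$, with $\log k=\Theta(\theta^3n)$. With probability $1-o(1)$, the value is one in the YES case and at most $\eta=\exp(-\Omega(\theta^9n))$ in the NO case.*

*Proof.* Put $s=\lceil\theta^{-3}\log(4\omega/\delta)\rceil$. Let $k$ be the largest power of two with $k^{2s}\le\exp(\delta^2n/(4\omega^2))$.

Give each vertex an independent random set of variables, containing each variable independently with probability $\theta$. With probability $1-o(1)$ all sets have size at most $2\theta n$; otherwise abort. The labels are the valid assignments to the set. If a set has no valid assignment, the formula is unsatisfiable and can be rejected directly. An edge requires agreement on the common variables. A satisfying assignment gives value one.

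Fix $s$ distinct vertices on each side. Call a clause *covered* if its variables lie inside one of the chosen left sets and inside one of the chosen right sets. The expected number of uncovered clauses is at most $2\omega n(1-\theta^3)^s\le\delta n/2$.

Changing the memberships of one variable changes this number by at most $\omega$. By the bounded-differences inequality, it reaches $\delta n$ with probability at most $\exp(-\delta^2n/(2\omega^2))$. A union bound shows that, with probability $1-o(1)$, every choice of vertices leaves fewer than $\delta n$ clauses uncovered.

Suppose a labeling satisfies all $s^2$ edges between such vertices. Every variable occurring on both sides then receives one consistent value, and these values satisfy all covered clauses. This is impossible in the NO case. Thus the satisfied edges contain no $K_{s,s}$.

Let their density be $\zeta$, and sample $s$ vertices from each side with replacement. Two applications of Jensen's inequality show that all sampled pairs are satisfied with probability at least $\zeta^{s^2}$. This requires a repeated vertex, which has probability at most $s^2/k$. Hence $\zeta\le(s^2/k)^{1/s^2}=\exp(-\Omega(\theta^9n))$. ∎

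*Proof of Theorem 5.* Apply Lemma 7 to the game of Lemma 9. In the YES case, spreading the budget over the orthogonal submatrix gives

$$
\mathrm{OPT}\ge(K/2)^{2\alpha}Q^{1-2\alpha}.
\tag{5}
$$

In the NO case, divide a feasible allocation by $K$, so that $\|\mu\|_1,\|\nu\|_1\le1$. Put $g=\eta^{-1/30}$. Call a coordinate *large* if it exceeds $g/Q$, *small* if it is below $1/(g^2Q)$, and *medium* otherwise. Since $\frac12<\alpha<\frac34$, the corresponding parts of $a=\mu^\alpha$ satisfy

$$
\begin{aligned}
\|a_{\rm large}\|_1&\le(g/Q)^{\alpha-1},&
\|a_{\rm large}\|_{4/3}&\le(g/Q)^{\alpha-3/4},\\
\|a_{\rm medium}+a_{\rm small}\|_2&\le(g/Q)^{\alpha-1/2},&
\|a_{\rm small}\|_2&\le(g^2Q)^{1/2-\alpha}.
\end{aligned}
$$

The same bounds hold for $b=\nu^\alpha$. We split $D_aMD_b$ into six submatrices and bound their nuclear norms.

- *Large rows and large columns.* By (3), the norm is at most $g^{2\alpha-3/2}Q^{1-2\alpha}$.
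- *Large rows and the other columns.* By (N2), the norm is at most $Q^{-1/2}(g/Q)^{\alpha-1}(g/Q)^{\alpha-1/2}=g^{2\alpha-3/2}Q^{1-2\alpha}$. The same holds with rows and columns exchanged.
- *Small rows and non-large columns.* By Lemma 7(1), the norm is at most $g^{1/2-\alpha}Q^{1-2\alpha}$. The same holds for medium rows and small columns.
- *Medium rows and medium columns.* There are at most $g^2Q$ of each. By (N1) and Lemma 7(3), the norm is at most $(g/Q)^{2\alpha}\cdot3g^3\eta^{1/6}Q\le3g^{-1/2}Q^{1-2\alpha}$.

With $c=\min\{\frac32-2\alpha,\ \alpha-\frac12\}>0$, we obtain

$$
\mathrm{OPT}\le8g^{-c}K^{2\alpha}Q^{1-2\alpha}.
\tag{6}
$$

The ratio between (5) and (6) is $\exp(\Omega(\theta^9n))$. Since $k\le N\le2^{O(\theta n)}$, we have $\log\log N=\Theta(\log n)$. The ratio therefore exceeds $N^{1/(\log\log N)^C}$ for $C=8c_0+1$ and large $n$. A polynomial-time approximation within this factor would solve Gap-3SAT in time $2^{O(\theta n)}$, contradicting randomized ETH. ∎

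## Appendix C. The Square-Root Threshold

Throughout this appendix, $\frac34\le\alpha\le1$. Appendix C.1 analyzes the greedy algorithm. Appendix C.2 constructs a graph whose small subgraphs are all sparse in the NO case, and Appendix C.3 derives the matching lower bound.

### C.1 Analysis of the Greedy Oracle

We first treat the setting of Section 4, whose objective is $\sum_\ell\|D_{\mu^\ell}^\alpha M^\ell D_\nu^\alpha\|_*$. At the end of a pass, let $F=\sum_iy_i$, and recompute $z_j^\ell$ for the columns $j\notin J$ using the final $y$.

Each selection increases $\sum_iy_i$ by the gain of the selected column. The $y_i$ only increase, so gains only decrease. Therefore

$$
\sum_{j\in J}\sum_\ell z_j^\ell=F,\qquad
\sum_\ell z_j^\ell\le\frac FK\quad(j\notin J),\qquad
\varphi(|M_{ij}|)\le y_i+z_j^\ell\quad(i\in\ell).
\tag{7}
$$

**Success gives value at least $K/9$.** For a row $i$ assigned to column $j(i)$, let $t_i$ attain the maximum defining $\varphi(|M_{i,j(i)}|)$. Then $t_i^\alpha|M_{i,j(i)}|=y_i+t_i$.

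If $\sum_it_i\le K$, keep all assigned rows. Otherwise keep a subset with $K<\sum_it_i\le K+1$. In either case the kept rows satisfy $\sum_i(y_i+t_i)>K$.

Set $\mu_i=t_i$ on these rows, $\nu_j=1$ on $J$, and all other allocations to zero. Rows of the same block are assigned to different columns, so (N4) gives value at least $K$. The total mass is at most $3K$. Dividing the allocation by three makes it feasible and loses a factor of at most nine.

**Failure gives optimum at most $17K^{3/2}$.** Suppose $F\le K$, and fix a feasible $(\mu,\nu)$. Note that $\|\mu^\alpha\|_2,\|\nu^\alpha\|_2\le\sqrt K$. We divide the entries into three classes and use the triangle inequality.

*Class 1: $\varphi(|M_{ij}|)\le2y_i$.* Here $\mu_i^\alpha|M_{ij}|\le2y_i+\mu_i$. By (N2), applied to rows, these entries contribute at most $\sqrt K\sum_i(2y_i+\mu_i)\le3K^{3/2}$.

By (7), every other entry satisfies $\varphi(|M_{ij}|)\le2z_j^\ell$.

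*Class 2: the other entries with $|M_{ij}|>3$.* Here $\varphi(|M_{ij}|)>2$, so $z_j^\ell>1$, and (7) forces $j\in J$. Moreover, $|M_{ij}|\le\varphi(|M_{ij}|)+1\le3z_j^\ell$. By (N2), applied to columns, these entries contribute at most $3F\sqrt K\le3K^{3/2}$.

*Class 3: the remaining entries.* Let $x_j^\ell\le3$ be the largest absolute entry of this class in column $j$ of block $\ell$, or zero if there is none. Put

$$
\kappa_\ell=\|\mu^\ell\|_1/K,\qquad X_\ell=\Big(\sum_j\frac{\nu_j}K(x_j^\ell)^2\Big)^{1/2}.
$$

Since $\alpha\ge\frac34$, we have $\nu_j^\alpha\le\nu_j^{3/2-\alpha}$. By (N1) and (2) with $\gamma=\alpha$, this class contributes at most $K^{3/2}\sum_\ell\kappa_\ell^\alpha X_\ell$. For $\alpha=1$, the sum is at most three.

For $\alpha<1$, put $p=1/(1-\alpha)\ge4$. Choosing $t=(x/6)^p$ in the definition of $\varphi$ gives $\varphi(x)\ge5(x/6)^p$ for $x\le3$. Young's and Jensen's inequalities then give

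$$
\sum_\ell\kappa_\ell^\alpha X_\ell
\le6\sum_\ell\big(\kappa_\ell+(X_\ell/6)^p\big)
\le6+\frac{12}{5K}\sum_j\nu_j\sum_\ell z_j^\ell.
$$

By (7), the last double sum is at most $2F\le2K$. The right side is thus less than $11$, and the three classes total at most $17K^{3/2}$.

*Proof of Theorem 6(1).* Assume $M\ne0$. Run the pass on $M/\tau$, starting at $\tau=\|M\|_{\max}/(K+2)$ and doubling $\tau$ until the pass fails. The first pass succeeds because $\varphi(K+2)>K$. A pass fails once $\tau\ge N\|M\|_{\max}$, because then $F\le1$.

At the last successful scale $\tau$, we obtain value at least $\tau K/9$. The next pass certifies that the optimum is at most $34\tau K^{3/2}$. This is a $306\sqrt K$-approximation.

For problem (1), apply the procedure separately to $(M_1^\ell)_\ell$ and $((M_2^\ell)^\top)_\ell$ and keep the better allocation. This loses a factor two. Replacing a noninteger $K>1$ by $\lfloor K\rfloor$ loses at most a factor four, by homogeneity. For $K<1$, solve the problem at budget one and rescale. ∎

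### C.2 Graphs with No Small Dense Subgraph

**Lemma 10 (Biclique versus sparsity).** *Let $\log^{-c_0}n\le\theta\le\frac12$ for a constant $c_0$, and let $k\in(n/2,n]$ be a power of two. A randomized reduction running in time $2^{O(\theta n)}$ maps Gap-3SAT to a bipartite graph whose vertices have types in $[k]$. With probability $1-o(1)$:*

1. *In the YES case, there is a $K_{k,k}$ containing every type on each side.*
2. *In the NO case, every subgraph with at most $2k$ vertices on each side has $O(\theta^{-5}k)$ edges.*

*Proof.* The graph and estimate (8) adapt Manurangsi (2017) to a product distribution.

**Construction.** Draw a partial assignment $x$ by treating the variables independently. Each is unassigned, true or false with probabilities proportional to $1,\theta,\theta$. Identify $x$ with the set of literals it makes true. The probability that it is contained in a given full assignment is

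$$
P=\Big(\frac{1+\theta}{1+2\theta}\Big)^n\ge e^{-\theta n}.
$$

On each side, draw $\lceil k/P\rceil$ independent vertices of each type. The side size $N_0$ satisfies $N_0P\le2k^2$. Join a left and a right vertex if both are valid and they give opposite values to no variable.

In the YES case, fix a satisfying assignment. With probability at least $1-2ke^{-k}$, every type on each side has a vertex contained in it. These vertices form the required biclique. From now on, assume the NO case.

**A product estimate.** For a set $\Lambda$ of literals, let $p(\Lambda)$ be the probability that $x$ is valid and contained in $\Lambda$. Let $\Lambda^*$ consist of the literals whose negations are not in $\Lambda$. We claim that

$$
p(\Lambda)\,p(\Lambda^*)\le P^2e^{-2\beta},\qquad\beta=c\theta^3n,
\tag{8}
$$

for a constant $c=c(\delta,\omega)>0$.

Let $z$ be the number of variables for which $\Lambda$ contains both literals or neither. If validity is ignored, the product in (8) equals

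$$
P^2\Big(1-\frac{\theta^2}{(1+\theta)^2}\Big)^z.
$$

This proves the claim when $z\ge\delta n/(2\omega)$.

Otherwise, extend the values that $\Lambda$ gives to the other variables to a full assignment. It falsifies at least $\delta n$ clauses, of which at least $\delta n/2$ avoid the $z$ exceptional variables. Among these, at least $\delta n/(6\omega)$ have pairwise disjoint variable sets. Conditioned on $x\subseteq\Lambda$, they are falsified independently, each with probability at least $(\theta/(1+\theta))^3$. Validity thus costs a further factor $\exp(-\Omega(\theta^3n))$, which proves (8).

**Common neighborhoods are small.** Call $\Lambda$ *thin* if $p(\Lambda)\le Pe^{-\beta}$. By (8), at least one of $\Lambda$ and $\Lambda^*$ is thin. Put

$$
s=\lceil4n/\beta\rceil=O(\theta^{-3}),\qquad R=\lceil4(\log N_0)/\beta\rceil=O(\theta^{-2}).
$$

Note that $s\log k=o(\beta)$. The probability that some thin set contains $s$ valid right vertices is at most

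$$
4^n(N_0Pe^{-\beta})^s\le4^ne^{-2n}=o(1).
$$

Condition on right vertices for which this does not occur. The union $\Lambda$ of any $s$ distinct valid right vertices is then not thin, so $\Lambda^*$ is thin. A common neighbor must be valid and contained in $\Lambda^*$. Since invalid vertices have no neighbors, a random left vertex is adjacent to any $s$ specified right vertices with probability at most $Pe^{-\beta}$.

**Unbalanced subgraphs do not occur.** Call a *cluster* a set of $b$ vertices on one side, with $1\le b\le2k$, together with $Rb$ vertices on the other side that each have at least $s$ neighbors among them.

The left vertices are independent. For a given $b$, the probability of a cluster whose $b$ vertices are on the right is therefore at most

$$
N_0^b\big(N_0\,b^sPe^{-\beta}\big)^{Rb}
\le\big(e^{\beta/4}\cdot2k^2(2k)^se^{-\beta}\big)^{Rb}
\le e^{-\beta b/2}
$$

for large $n$. Sum over $b$ and repeat the argument with the sides exchanged. With probability $1-o(1)$, the graph has no cluster.

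**Every dense subgraph contains a cluster.** Suppose a subgraph with at most $2k$ vertices per side has more than $64Rsk$ edges. Repeatedly deleting vertices of degree below $16Rs$ leaves a nonempty subgraph of minimum degree at least $16Rs$. Name its sides $A$ and $B$ so that $|A|\ge|B|$.

Form $B'$ by keeping each vertex of $B$ independently with probability $1/(4R)$. Each vertex of $A$ has at least $4s$ neighbors in $B'$ in expectation. By Chebyshev's inequality, it has at least $s$ with probability at least one half. If $A'$ is the set of such vertices, then

$$
\mathbb E\big[|A'|-R|B'|\big]\ge|A|/2-|B|/4>0.
$$

For some outcome, $|A'|>R|B'|$. Then $A'$ is nonempty, and hence so is $B'$. This gives a cluster, a contradiction. Thus every such subgraph has at most $64Rsk=O(\theta^{-5}k)$ edges. ∎

Lemma 10 also rules out polynomial-time $o(k)$-approximation of Densest $k$-Subgraph under randomized Gap-ETH. We make no priority claim for this consequence.

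### C.3 The Matching Lower Bound

*Proof of Theorem 6(2).* Take the graph of Lemma 10 and a $k\times k$ Hadamard matrix $H$. Set $M_{xy}=H_{\operatorname{type}(x),\operatorname{type}(y)}$ when $xy$ is an edge, and $M_{xy}=0$ otherwise. Let $K=2k$.

In the YES case, $M$ contains $H$ as a submatrix, so $\mathrm{OPT}\ge\|H\|_*=k^{3/2}$.

In the NO case, (N1) and (2) with $\gamma=\frac34$ give

$$
\|D_\mu^\alpha MD_\nu^\alpha\|_*\le\|D_\mu^{3/4}MD_\nu^{3/4}\|_*\le\sqrt K\Big(\sum_{xy\text{ an edge}}\mu_x\nu_y\Big)^{1/2}.
$$

Relax the budget to the separate constraints $\|\mu\|_1,\|\nu\|_1\le2k$, keeping all coordinates in $[0,1]$. The last sum is bilinear, so it is maximized by indicator vectors. By Lemma 10 it is $O(\theta^{-5}k)$. Hence $\mathrm{OPT}=O(\theta^{-5/2}k)$, and the gap between the two cases is

$$
\Omega\big(\theta^{5/2}\sqrt K\big).
$$

Suppose a polynomial-time algorithm achieves a factor $o(\sqrt K)$. Fix $\theta$ so small that the reduction followed by the algorithm takes time $O(2^{c_1n})$. Since $K>n$, the algorithm distinguishes the two cases for all large $n$. This contradicts randomized Gap-ETH.

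Under randomized ETH, take $\theta=\log^{-c_0}n$. Since $K=\Theta(n)$, the gap is $\Omega(\sqrt K/\log^{5c_0/2}K)$, and any $C>5c_0/2$ gives the stated conclusion. ∎
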